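\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\operatorname{err}}

\begin{document}
\title{The Optimal Group Size for a Distribution-Free\\ Representative Democracy on Multiple Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the model of Magdon-Ismail and Xia, voters with i.i.d.\ competence vectors are divided into groups, each group selects one member, and these representatives decide $d$ issues by majority. A good selection process generally depends on the distribution of competence. We determine the price of choosing the process without knowing that distribution. Assume only that some process, tailored to the distribution, reaches expected competence $\frac12+\epsilon$ on every issue with groups of size $K_*$. Let $\kappa=K_*\epsilon^{-2}\ln(1+\epsilon\sqrt d)$.
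\begin{enumerate}
\item One parameter-free process, {\sc maximin}, reaches $\frac12+\frac\epsilon2$ on every issue with groups of size $O(\kappa)$, however the issues are correlated.
\item For $d\ge3$, $K_*\ge2$ and $\epsilon$ below an absolute constant, every distribution-free design needs average group size $\Omega(\kappa)$, even if its groups differ in size and in process.
\item In the same range, the number of representatives that minimizes the worst-case error is $\Theta(n/\kappa)$ once the number of voters $n$ is large.
\end{enumerate}
For fixed $K_*$ and $\epsilon$ in this range, the answer is $\Theta(n/\ln d)$ representatives. The upper bound rests on a geometric theorem: in expectation, the convex hull of $N$ i.i.d.\ points of $[0,1]^d$ comes within $O(\sqrt{\ln(1+d/N)/N})$ of their common mean in the sup norm.
\end{abstract}

\section{Introduction}
Suppose a legislature must decide two binary issues. Half of the voters are generalists, who are right on each issue with probability $0.6$. The rest are specialists, who are always right on the first issue and right on the second with probability $0.3$. A large referendum gets the second issue wrong, because the average competence there is $0.45$. Now put the voters in pairs, and let each pair send a generalist if it has one. The expected competences rise to $0.7$ and $0.525$, and a large legislature gets both issues right.

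This repair used our knowledge of the population. Electoral rules are usually written before anyone knows which issues will arise or who will understand them. We would like a process that looks only at the members of a group and works for every population for which success is possible. We call such a process \emph{distribution-free}. For one issue, selecting the most competent member is best for every population. For several issues there is no most competent member.

Magdon-Ismail and Xia \cite{MX} introduced this model and proved two results on the design of multi-issue legislatures. Their Theorem~7 takes a process that already achieves margin $\epsilon$ with groups of size $K_*$. If competence stays polynomially far from $1$, it bounds the optimal common group size, and the term that depends on $d$ has order $K_*\epsilon^{-2}\ln d$. This gives $\Omega(n/\ln d)$ representatives. Their Theorem~8 supplies a process. It shows that {\sc max-sum}, which selects the member with the largest total competence, succeeds with large enough groups when the issues are independent and each has voters of competence above $\frac12$. In our example {\sc max-sum} prefers the specialists, so it fails at every group size.

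\medskip\noindent{\bf Key questions.}
\begin{enumerate}
\item Does a single selection process succeed for every population for which some process succeeds?
\item How large must its groups be? In particular, can a distribution-free design have more than order $n/\ln d$ representatives?
\end{enumerate}

\subsection{Our Contributions}
Let $\cF(d,K_*,\epsilon)$ be the class of populations for which some process has expected competence at least $\frac12+\epsilon$ on all $d$ issues with groups of size $K_*$. Both answers are expressed through
\begin{equation}\label{eq:kappa}
\kappa=\frac{K_*\ln(1+\epsilon\sqrt d)}{\epsilon^2}.
\end{equation}
This has order $K_*\sqrt d/\epsilon$ when $d\le\epsilon^{-2}$, and order $K_*\epsilon^{-2}\ln d$ when $d\ge\epsilon^{-3}$.

The {\sc maximin} process draws the representative from the lottery over the group that has the highest expected competence on its worst issue.

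\medskip\noindent{\bf Theorem~\ref{thm:upper} and Corollary~\ref{cor:consistent} (one process suffices, informally put).}
With groups of size $O(\kappa)$, {\sc maximin} has margin $\epsilon/2$ for every population in $\cF(d,K_*,\epsilon)$. It is consistent whenever any representative democracy is.

\medskip
Our main result is that no design does better.

\medskip\noindent{\bf Theorems~\ref{thm:lower} and~\ref{thm:optimal} (optimal distribution-free democracy, informally put).}
Let $d\ge3$, $K_*\ge2$, and let $\epsilon$ be below an absolute constant.
\begin{enumerate}
\item Unless a constant fraction of the groups have size $\Omega(\kappa)$, some population in $\cF(d,K_*,\epsilon)$ makes the representatives worse than a coin on some issue.
\item For large $n$, the best worst-case error over the class is $\exp(-\Theta(\epsilon^2n/\kappa))$, and a design that attains it has $\Theta(n/\kappa)$ representatives.
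\end{enumerate}
These results allow arbitrary partitions and a different process in each group. Extending the theory to such inhomogeneous processes is one of the questions left open in \cite{MX}.

The factor $\ln d$ is needed even for independent issues. Theorem~\ref{thm:independent} gives a family of product populations for which an informed designer needs groups of size $2$, the best distribution-free process needs size $\Theta(\ln d)$, and {\sc max-sum} needs size $e^{\Omega(d)}$.

To match the lower bound without losing a logarithm, we prove a result on reweighting that may be useful elsewhere.

\medskip\noindent{\bf Theorem~\ref{thm:reweight} (reweighting a sample, informally put).}
Given $N$ i.i.d.\ mean-zero vectors in $[-1,1]^d$, one can choose weights in $[\frac12,\frac32]$ so that the weighted sum has expected sup norm $O(\sqrt{N\ln(1+d/N)})$. This is $O(\sqrt d)$ for every $N$.

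\subsection{Related Work and Discussions}
We refer to the results of \cite{MX} by their numbers in the arXiv version. Their Theorem~7 concerns one fixed process and population, and its $K_*$ belongs to that process. Our lower bound is a worst case over populations, and our $K_*$ belongs to the best informed process. So we do not claim that their inequality is tight for a fixed population. We show that, for many issues, groups of order $K_*\epsilon^{-2}\ln d$ cannot be avoided when the design is fixed first.

Revel, Lin and Halpern \cite{RLH} study the optimal size of a congress made of the most competent voters, for one issue. Meir, Sandomirskiy and Tennenholtz \cite{MST} study committees that vote on many issues, where the aim is agreement with the voters' preferences. We know of no earlier lower bound on distribution-free group size in the model of \cite{MX}. The question resembles that of Bulow and Klemperer \cite{BK}, who ask how many extra bidders compensate an auctioneer for not tailoring the auction.

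The closest result to Theorem~\ref{thm:reweight} is by Hayakawa \cite{H}, building on \cite{HLO}. For vectors bounded in Euclidean norm, he shows that with high probability the mean lies within Euclidean distance $O(d/N)$ of the convex hull of $N$ samples. We need the cube and the sup norm, where we obtain $O(\sqrt d/N)$ in expectation. A rate of $d/N$ would give groups of order $K_*d/\epsilon$, and the unweighted sample mean gives order $K_*\epsilon^{-2}\ln d$. Neither matches $\kappa$ in general. If the $N$ points may be hand-picked, our rate is known \cite{DNTT,RR} as a consequence of Spencer's theorem \cite{Sp}. A group cannot pick its members, and Theorem~\ref{thm:reweight} shows that reweighted random points do equally well. Smirnov and Vershynin \cite{SV} obtain low discrepancy by changing a small part of a random sample, whereas we change every weight by a bounded amount.

Several tools are borrowed. The use of \v{S}id\'ak's inequality in vector balancing appears in \cite{G}, and projecting a Gaussian vector onto a convex set is Rothvoss's method \cite{Ro}. Symmetrization with an offset follows \cite{LRS}, and the contraction argument is the one in \cite{LT}. In the lower bound, averaging over a cube of hidden states is Assouad's method \cite{A}. Treating a selection probability as a polynomial with nonnegative coefficients is familiar from Bernoulli factories \cite{KO}. Lemma~\ref{lem:issues}(b) is a form of a known property of random sign polytopes \cite{LPRT}.

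\section{Modeling Distribution-Free Representative Democracy}
Each voter has a \emph{competence vector} $p\in[0,1]^d$, drawn i.i.d.\ from a distribution $F$ that we call the population. Given the competence vectors, all votes are independent, and she votes correctly on issue $i$ with probability $p_i$.\footnote{In \cite{MX} a voter's votes may be dependent even given her type. Our positive results use only marginals and a union bound, so they hold in that generality. Our negative results use a special case of that model.}

\begin{dfn}
A \emph{selection process} $V$ for groups of size $K$ is a measurable map from the $K$ competence vectors to a lottery over the $K$ members. We write $\mu(V,F)\in[0,1]^d$ for the expected competence vector of the selected member.

A \emph{representative democracy} $\cD$ for $n$ voters consists of group sizes $K_1+\dots+K_L=n$ and processes $V_1,\dots,V_L$, which are run independently. Its average competence is $\bar\mu(\cD,F)=\frac1L\sum_\ell\mu(V_\ell,F)$. We write $R(\cD,F)$ for the probability that, on every issue, a strict majority of the representatives is correct.
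\end{dfn}

A sequence of democracies is \emph{consistent} for $F$ if $R\to1$ as $n\to\infty$. Hoeffding's inequality gives, for $\gamma>0$,
\begin{align}
\min_i\bar\mu_i\ge\tfrac12+\gamma\quad&\Longrightarrow\quad R\ge1-de^{-2\gamma^2L},\label{eq:good}\\
\min_i\bar\mu_i\le\tfrac12-\gamma\quad&\Longrightarrow\quad R\le e^{-2\gamma^2L}.\label{eq:bad}
\end{align}

\begin{dfn}
For positive integers $d,K_*$ and $0<\epsilon<\frac12$, the class $\cF(d,K_*,\epsilon)$ contains $F$ if some process $V$ for groups of size $K_*$ has $\mu_i(V,F)\ge\frac12+\epsilon$ for all $i$. The \emph{worst-case error} of $\cD$ is
\[
\err(\cD)=\sup_{F\in\cF(d,K_*,\epsilon)}\bigl(1-R(\cD,F)\bigr).
\]
\end{dfn}
The process $V$ in this definition may depend on $F$. The democracy $\cD$ may depend on $n,d,K_*$ and $\epsilon$, but not on $F$.

\begin{dfn}[Maximin Process]
For a group with competence vectors $p_1,\dots,p_K$, the \emph{value} of the group is the maximum of $\min_i\sum_k\lambda_kp_{k,i}$ over lotteries $\lambda$. The {\sc maximin} process uses the maximizing lottery of least Euclidean norm.
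\end{dfn}
The value is the optimum of a linear program, and the tie-breaking rule plays no role below. In the opening example, {\sc maximin} selects a generalist whenever the group has one.

\section{A Consistent Distribution-Free Representative Democracy}
\subsection{Group Size for the Maximin Process}

\begin{thm}[Sufficient group size]\label{thm:upper}
There is an absolute constant $C_1$ such that, for every $F\in\cF(d,K_*,\epsilon)$ and every group size $K\ge C_1\kappa$, {\sc maximin} has expected competence at least $\frac12+\frac\epsilon2$ on every issue.
\end{thm}

The intuition is that a group of size $K$ contains about $K/K_*$ voters who are distributed like the representatives of the informed process. The group cannot identify them. It does not need to, because {\sc maximin} is at least as good as every lottery over them. To find a good lottery we use the next theorem, which is proved in Section~\ref{sec:reweight}. Put
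\[
s(N)=\sqrt{N\ln(1+d/N)},\qquad s(0)=0.
\]
The function $s$ is increasing and is at most $\sqrt d$.

\begin{thm}[Reweighting an i.i.d.\ sample]\label{thm:reweight}
There is an absolute constant $C$ such that, for i.i.d.\ mean-zero vectors $X_1,\dots,X_N$ in $[-1,1]^d$,
\[
\E\min_{\lambda\in[1/2,\,3/2]^N}\Bigl\|\sum_{j=1}^N\lambda_jX_j\Bigr\|_\infty\le C\,s(N).
\]
\end{thm}
Since $\sum_j\lambda_j\ge N/2$, the expected sup-norm distance from $0$ to the convex hull of the sample is at most $2Cs(N)/N$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\nu$ be the law of the competence vector selected by the informed process. Its mean is at least $\frac12+\epsilon$ in each coordinate. The selected voter is one of $K_*$ voters, so $\nu\le K_*F$ as measures. Hence $F=\frac1{K_*}\nu+(1-\frac1{K_*})\nu'$ for some distribution $\nu'$.

Generate the group by marking each member with probability $1/K_*$, then drawing marked members from $\nu$ and the others from $\nu'$. Let $N$ be the number of marked members. Apply Theorem~\ref{thm:reweight} to their centered competence vectors. Given $N\ge1$, the expected value of the group is at least
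\[
\tfrac12+\epsilon-2Cs(N)/N.
\]

Let $\zeta=\epsilon\sqrt d$ and $N_0=\epsilon^{-2}\ln(1+\zeta)$, so that $\E N\ge C_1N_0$. Since $N_0\ge\epsilon^{-2}\ln(1+\epsilon)\ge1/(2\epsilon)$, Chebyshev's inequality gives
\[
\Prob[N<C_1N_0/2]\le4/\E N\le8\epsilon/C_1.
\]
From $\ln(1+\zeta)\ge\zeta/(1+\zeta)$ we get $1+d/N_0\le1+\zeta(1+\zeta)\le(1+\zeta)^2$. So if $C_1\ge2$ and $N\ge C_1N_0/2$, then
\[
\frac{s(N)}N\le\sqrt{\frac{2\ln(1+d/N_0)}{C_1N_0}}\le\frac{2\epsilon}{\sqrt{C_1}}.
\]
The value is never negative, so its expectation is at least $\frac12+\epsilon-4C\epsilon/\sqrt{C_1}-8\epsilon/C_1$. This is at least $\frac12+\frac\epsilon2$ for large $C_1$. On every issue, the expected competence under {\sc maximin} is at least the expected value.
\end{proof}

\begin{coro}[Consistency]\label{cor:consistent}
If some sequence of representative democracies is consistent for $F$, then so is {\sc maximin} with any sufficiently large fixed group size, with leftover voters joining the last group.
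\end{coro}
\begin{proof}
Take one democracy in the sequence with $R>1/\sqrt2$. We claim that $\bar\mu_i>\frac12$ for all $i$; compare \cite[Lemma~7]{MX}. Suppose instead that the number $S$ of correct votes on some issue has mean at most $L/2$, and let $S'$ be an independent copy. A sum of independent Bernoulli variables with integer mean has that mean as a median \cite{JS}. Raising the success probabilities until $S+S'$ has mean $L$ shows that
\[
\Prob[S>L/2]^2\le\Prob[S+S'>L]\le\tfrac12,
\]
which contradicts $R>1/\sqrt2$.

Let $K_*=\max_\ell K_\ell$. A group of size $K_*$ can choose $\ell$ uniformly and run $V_\ell$ on its first $K_\ell$ members. This process has competence $\bar\mu$, so $F\in\cF(d,K_*,\epsilon)$ for some $\epsilon>0$. Now use Theorem~\ref{thm:upper} and \eqref{eq:good}.
\end{proof}

\subsection{Reweighting an I.I.D.\ Sample}\label{sec:reweight}
We use three published facts about a standard Gaussian vector $g$ in a Euclidean space.
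\begin{enumerate}
\item[(G1)] The probability that $g$ lies in an intersection of origin-symmetric slabs is at least the product of the probabilities of the slabs \cite{Si}.
\item[(G2)] For a closed set $Q$, $\E\exp(\dist(g,Q)^2/4)\le1/\Prob[g\in Q]$, where $\dist$ is Euclidean distance \cite{M}. By Jensen's inequality, $\E\dist(g,Q)^2\le4\ln(1/\Prob[g\in Q])$.
\item[(G3)] Let $\xi$ be a Lipschitz map between Euclidean spaces, $\Phi$ a convex function, and $g'$ an independent copy of $g$. Then $\E\Phi(\xi(g)-\E\xi(g))\le\E\Phi(\frac\pi2D\xi(g)g')$, where $D\xi$ is the Jacobian. This is the Maurey--Pisier inequality \cite[Theorem~2.2]{P}.
\end{enumerate}

Fix $x_1,\dots,x_N\in[-1,1]^d$. For $v\in\R^N$ and $\delta>0$, let
\[
\Psi_\delta(v)=\min_{\|z\|_\infty\le\delta}\Bigl\|\sum_j(v_j-z_j)x_j\Bigr\|_\infty.
\]
This is the imbalance that remains when each coefficient may move by $\delta$. It is convex in $v$, and $\Psi_{b\delta}(bv)=b\Psi_\delta(v)$ for $b>0$. For $J\subseteq[N]=\{1,\dots,N\}$, let $g_J$ be a standard Gaussian vector in the coordinate subspace $\R^J$, and put $\psi(J,\delta)=\E\Psi_\delta(g_J)$.

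The first lemma reduces the problem on $J$ to the same problem on a random subset.

\begin{lem}[One round]\label{lem:round}
Let $T\ge0$ and $Q=\{v\in\R^J:\|\sum_jv_jx_j\|_\infty\le T\}$. There is a random set $J'\subseteq J$ with
\[
\E|J'|\le\frac4{\delta^2}\,\E\dist(g_J,Q)^2
\qquad\text{and}\qquad
\psi(J,\delta)\le T+2\,\E\psi(J',\delta/4).
\]
\end{lem}
\begin{proof}
Write $g=g_J$. Let $\Pi$ be the nearest-point map onto $Q$, and let $h=g-\Pi(g)$. Since $Q$ is closed, convex and symmetric, $h$ is an odd $1$-Lipschitz function of $g$. Define
\[
\xi_j=\operatorname{sign}(h_j)\,(|h_j|-\delta/2)_+,\qquad J'=\{j:|h_j|\ge\delta/2\}.
\]
Then $|J'|\le4\|h\|_2^2/\delta^2$, which gives the first claim.

We have $g=\Pi(g)+(h-\xi)+\xi$ and $\|h-\xi\|_\infty\le\delta/2$. Therefore $\Psi_\delta(g)\le T+\Psi_{\delta/2}(\xi)$. The map $\xi$ is also odd and $1$-Lipschitz, so $\E\xi=0$, and (G3) gives
\[
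\E\Psi_{\delta/2}(\xi)\le\E\Psi_{\delta/2}\bigl(\tfrac\pi2D\xi(g)g'\bigr).
\]
The Jacobian has operator norm at most $1$. Its rows outside $J'$ vanish, because those coordinates of $\xi$ are zero near $g$. So, given $g$, the Gaussian vector $\frac\pi2D\xi(g)g'$ has covariance at most that of $2g'_{J'}$ in the positive semidefinite order. Adding an independent centered Gaussian vector cannot decrease the expectation of a convex function. The last expectation is thus at most $\E\Psi_{\delta/2}(2g'_{J'})=2\,\E\psi(J',\delta/4)$.
\end{proof}

\begin{lem}[Gaussian coefficients]\label{lem:gauss}
For $0<\delta\le1$, we have $\psi([N],\delta)\le C_\delta\,s(N)$, where $C_\delta$ depends only on $\delta$.
\end{lem}
\begin{proof}
For $|J|=m\ge1$, put $y=256d/(\delta^2m)$ and apply Lemma~\ref{lem:round} with
\[
T=t_\delta(m):=\sqrt{2m\ln\Bigl(1+\frac{256d}{\delta^2m}\Bigr)}.
\]
Each coordinate of $\sum_{j\in J}g_jx_j$ has variance at most $m$. So each of the $d$ slabs defining $Q$ has probability at least $1-e^{-T^2/2m}=y/(1+y)$. By (G1) and (G2),
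\[
\E\dist(g_J,Q)^2\le4d\ln(1+1/y)\le\delta^2m/64.
\]
Hence $\E|J'|\le m/16$.

Repeat this step with tolerances $\delta_k=\delta4^{-k}$. We obtain random sets $J=J_0\supseteq J_1\supseteq\cdots$ with $\E|J_k|\le m16^{-k}$. After $k$ rounds the remainder is $2^k\E\psi(J_k,\delta_k)\le2^k\E|J_k|$, which tends to $0$. The function $t_\delta$, with $t_\delta(0)=0$, is increasing and concave. Jensen's inequality gives
\begin{equation}\label{eq:series}
\psi(J,\delta)\le\sum_{k\ge0}2^kt_{\delta_k}(m16^{-k})
=\sum_{k\ge0}2^{-k}\sqrt{2m\ln\Bigl(1+\frac{256^{k+1}d}{\delta^2m}\Bigr)}
\le C'_\delta\bigl(s(m)+\sqrt m\bigr).
\end{equation}
The last step uses $\ln(1+ab)\le\ln a+\ln(1+b)$ for $a\ge1$.

If $N\le d$, then $\sqrt N\le s(N)/\sqrt{\ln2}$, and \eqref{eq:series} proves the lemma. If $N>d$, first apply Lemma~\ref{lem:round} to $[N]$ with $T=0$. Then $Q$ is a subspace of codimension at most $d$, so $\E|J'|\le4d/\delta^2$. Applying \eqref{eq:series} to $J'$ and using $s\le\sqrt d$,
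\[
\psi([N],\delta)\le2C'_{\delta/4}\,(1+2/\delta)\sqrt d.
\]
Finally, $s(N)\ge s(d)=\sqrt{d\ln2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reweight}]
Let $u$ range over the unit ball of $\ell_1^d$, and write $f_j=f_j(u)=\langle u,X_j\rangle$. Take $x_j=X_j$ in the definition of $\Psi$. By the minimax theorem,
\[
M:=\min_{\lambda\in[1/2,3/2]^N}\Bigl\|\sum_j\lambda_jX_j\Bigr\|_\infty=\max_u\sum_j\bigl(f_j-\tfrac12|f_j|\bigr),
\qquad
\Psi_\delta(v)=\max_u\sum_j\bigl(v_jf_j-\delta|f_j|\bigr).
\]
Let $f'_j=\langle u,X'_j\rangle$ for an independent copy of the sample. Since $\E f'_j=0$, subtracting $\sum_jf'_j$ inside the maximum cannot decrease $\E M$. With $\phi(t)=t-|t|/4$,
\[
f_j-f'_j-\tfrac12|f_j|=\phi(f_j)-\phi(f'_j)-\tfrac14\bigl(|f_j|+|f'_j|\bigr).
\]
Exchanging $X_j$ and $X'_j$ changes the sign of $\phi(f_j)-\phi(f'_j)$ and preserves the last term. So we may insert independent uniform signs $\sigma_j$ and split the maximum in two:
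\[
\E M\le2\,\E\max_u\sum_j\bigl(\sigma_j\phi(f_j)-\tfrac14|f_j|\bigr).
\]
Next we replace $\phi(f_j)$ by $\frac54f_j$, one index at a time. Let $H(u)$ collect all terms other than $\sigma_j\phi(f_j)$. The average over $\sigma_j$ equals
\[
\tfrac12\max_{u,u'}\bigl[H(u)+H(u')+\phi(f_j(u))-\phi(f_j(u'))\bigr].
\]
The last difference is at most $\frac54|f_j(u)-f_j(u')|$, and the absolute value can be dropped by the symmetry between $u$ and $u'$. So the replacement does not decrease the expectation, and $\E M\le2\,\E\Psi_{1/4}(\frac54\sigma)$.

Take $\sigma_j=\operatorname{sign}g_j$ and $b=\frac54\sqrt{\pi/2}$. Then $\frac54\sigma=\E[bg\mid\sigma]$, so convexity gives $\E M\le2b\,\E\Psi_{1/(4b)}(g)$. Apply Lemma~\ref{lem:gauss} conditionally on the sample.
\end{proof}

\section{Optimal Distribution-Free Representative Democracy}
\subsection{Necessary Group Size: Independent Issues}
We begin with a simple family that already forces a factor $\ln d$. For $j\in[d]$, let $F^{(j)}$ have independent coordinates in $\{0,1\}$, with $\Prob[p_j=1]=0.4$ and $\Prob[p_i=1]=0.6$ for $i\ne j$. One issue is hard, and the designer does not know which.

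\begin{thm}[One hidden hard issue]\label{thm:independent}
The populations $F^{(j)}$ have the following properties.
\begin{enumerate}
\item[(i)] They belong to $\cF(d,2,0.1)$. Hence, for $d\ge2$, {\sc maximin} has margin $0.05$ on all of them with groups of size $O(\ln d)$.
\item[(ii)] Let $d$ be sufficiently large. If at most $L/20$ groups of $\cD$ have more than $3\ln d$ members, then $\bar\mu_j(\cD,F^{(j)})\le0.45$ for some $j$.
\item[(iii)] If {\sc max-sum}, with uniform tie-breaking and groups of size $K$, has $\mu_j>\frac12$ under $F^{(j)}$, then $K+1>e^{2d/225}$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) From two voters, select the one with the larger $p_j$, and the first in a tie. This gives $0.64$ on issue $j$ and $0.6$ on the others.

(ii) Consider a process $V$ for groups of size $K$. Let $\E_0$ refer to the law under which all entries $p_{k,i}$ are independent with mean $0.6$. The likelihood ratio $\Lambda_j$ of a group drawn from $F^{(j)}$ depends only on issue $j$, and
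\[
\E_0\Lambda_j^2=\Bigl(\frac{0.4^2}{0.6}+\frac{0.6^2}{0.4}\Bigr)^K=(7/6)^K.
\]
Thus $Y_k=\frac1d\sum_j\Lambda_jp_{k,j}$ has mean $0.4$ and variance at most $(7/6)^K/d$ under $\E_0$. If $\lambda$ is the lottery chosen by $V$, then
\[
\frac1d\sum_j\mu_j(V,F^{(j)})=\E_0\sum_k\lambda_kY_k\le\E_0\max_kY_k\le0.4+\sqrt{K(7/6)^K/d}.
\]
For $K\le3\ln d$ we have $(7/6)^K\le\sqrt d$, so this is $0.4+o(1)$. Bounding the competence of the larger groups by $1$ gives $\frac1d\sum_j\bar\mu_j(\cD,F^{(j)})\le0.43+o(1)$.

(iii) Given that a voter's total competence is $xd$, Bayes' rule shows that $p_j=1$ with probability $4x/(9-5x)$. This function is increasing and convex, so it is at most $0.4+\frac32(x-0.6)_+$. {\sc Max-sum} uses only the totals. By Hoeffding's lemma and the usual maximal inequality, the largest of the $K$ values $(x-0.6)_+$ has mean at most $\sqrt{\ln(K+1)/(2d)}$. Hence $\mu_j\le0.4+\frac32\sqrt{\ln(K+1)/(2d)}$, and (iii) follows.
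\end{proof}

\subsection{Necessary Group Size: General Populations}
We now match Theorem~\ref{thm:upper} in all three parameters.

\begin{thm}[Necessary group size]\label{thm:lower}
There are absolute constants $c_1,\epsilon_0>0$ such that the following holds for $d\ge3$, $K_*\ge2$ and $0<\epsilon\le\epsilon_0$. Let $\cD$ be a representative democracy in which at most $L/400$ of the $L$ groups have more than $c_1\kappa$ members. Then there are $F\in\cF(d,K_*,\epsilon)$ and an issue $i$ with
\[
\bar\mu_i(\cD,F)\le\tfrac12-\epsilon.
\]
In particular, $R(\cD,F)\le e^{-2\epsilon^2L}$.
\end{thm}

The intuition is as follows. We build populations in which the right share of seats for a common type of voter depends on \emph{which} of two rare types exists, but not on \emph{how frequent} that type is. A small group seldom meets the rare type. Whatever it does on meeting it, the effect nearly doubles when the frequency doubles. So small groups cannot produce the right share in every case. We run $m$ copies of this construction together, and choose the issues so that the errors add up on one of them.

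We first construct the issues. Call a pair $(m,r)$ of positive integers \emph{admissible} if there are $A_1,\dots,A_d\in[-1,1]^{2m}$ with the following property. Every $z\in\R^{2m}$ with at least $m/6$ coordinates of absolute value at least $1$ satisfies
\begin{equation}\label{eq:detect}
\max_i\langle A_i,z\rangle\ge\tfrac15\sqrt{mr}.
\end{equation}

\begin{lem}[Issues that detect errors]\label{lem:issues}
(a) If $d\ge3$, then $(1,1)$ is admissible. (b) There is an absolute constant $C_0$ such that $(m,r)$ is admissible whenever $r\le\lceil m/6\rceil$ and $d\ge C_0m32^r$.
\end{lem}
\begin{proof}
Vectors may be repeated, so it suffices to find at most $d$ of them. For (a), use $(1,0)$, $(0,1)$ and $(-1,-1)$. One of their inner products with $z$ is at least $\|z\|_\infty/2$.

For (b), fix $z$ and let $h=\lceil m/6\rceil$. Split the coordinates into $r$ blocks, each containing at least $\lfloor h/r\rfloor\ge h/(2r)$ coordinates of absolute value at least $1$. Let $\sigma$ be uniform on $\{-1,1\}^{2m}$. The sum $S$ of $\sigma_jz_j$ over one block satisfies $\E S^2\ge h/(2r)$ and $\E S^4\le3(\E S^2)^2$. By the Paley--Zygmund inequality and symmetry, $\Prob[S\ge\frac12\sqrt{h/r}]\ge1/24$. The blocks are independent and $\frac12\sqrt{hr}\ge\frac15\sqrt{mr}$, so
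\[
\Prob\bigl[\langle\sigma,z\rangle\ge\tfrac15\sqrt{mr}\bigr]\ge24^{-r}.
\]
The net theorem for half-spaces \cite{HW,BEHW} says that, for $0<\gamma\le\frac12$, every finite set in $\R^D$ has a subset of size $O(D\gamma^{-1}\ln(1/\gamma))$ that meets each half-space containing at least a $\gamma$ fraction of the set. Apply it to $\{-1,1\}^{2m}$ with $\gamma=24^{-r}$. The subset has size $O(mr24^r)\le C_0m32^r$, and it gives \eqref{eq:detect} for all $z$ at once.
\end{proof}

Put $B=10240$, $M=\max(C_0,B^2)$ and $\epsilon_0=1/\sqrt{6M}$.

\begin{lem}[Choice of parameters]\label{lem:param}
For $d\ge3$ and $\epsilon\le\epsilon_0$, there is an admissible pair with $m\le r/(B\epsilon)^2$ and $\sqrt{mr}\ge c\,\epsilon^{-1}\ln(1+\epsilon\sqrt d)$, where $c>0$ is absolute.
\end{lem}
\begin{proof}
Let $\zeta=\epsilon\sqrt d$. If $\zeta\ge32$, take $r=\lfloor\log_{32}\zeta\rfloor$ and $m=r\lfloor1/(M\epsilon^2)\rfloor$. Then $6r\le m\le r/(B\epsilon)^2$ and $C_0m32^r\le r32^r/\epsilon^2\le\zeta^2/\epsilon^2=d$. So the pair is admissible. Also $\sqrt{mr}\ge r/(\epsilon\sqrt{2M})$, and $r$ has order $\ln(1+\zeta)$.

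If $\zeta<32$, take $r=1$ and $m=\max(1,\lfloor d/(1024M)\rfloor)$. The pair is admissible by Lemma~\ref{lem:issues}(a) if $m=1$, and by (b) otherwise. Since $d<1024/\epsilon^2$ and $\epsilon\le\epsilon_0$, we have $m\le1/(M\epsilon^2)$. Finally, $m\ge d/(2048M)$ and $\sqrt d\ge\epsilon^{-1}\ln(1+\zeta)$.
\end{proof}

\noindent{\bf The populations.} Fix this pair and its vectors $A_i$. Set
\[
\eta=B\epsilon\sqrt{m/r}\le1,\qquad\theta=\frac1{8m},\qquad k=\lfloor K_*/2\rfloor,\qquad q=\frac{\eta\theta}k.
\]
There is a filler type $o$. Each \emph{class} $t\in[m]$ has a common type $a_t$ and two rare types $b_t^-,b_t^+$. Let $e_1,e'_1,\dots,e_m,e'_m$ be the standard basis of $\R^{2m}$, and define
\[
v(o)=0,\quad v(a_t)=\eta e_t,\quad v(b_t^-)=e'_t,\quad v(b_t^+)=e'_t-e_t,\qquad
\bar v=\eta\theta\sum_t(e_t+e'_t).
\]
A voter of type $\tau$ has competence
\begin{equation}\label{eq:comp}
p_i(\tau)=\tfrac12+\epsilon-\tfrac18\langle A_i,v(\tau)-\bar v\rangle.
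\end{equation}
This lies in $[0,1]$, because $\|v(\tau)-\bar v\|_1\le9/4$ and $\epsilon<1/8$.

Each class has a hidden state $\omega_t\in\{0,1,2\}$. The state determines which of its rare types is present, the weight $q_t$ of that type, and a target share of seats for $a_t$.
\begin{center}
\begin{tabular}{c|c|c|c}
state $\omega_t$&rare type present&its weight $q_t$&target $\nu_\omega(a_t)$\\\hline
$0$&$b_t^-$&$q$&$\theta$\\
$1$&$b_t^+$&$q$&$2\theta$\\
$2$&$b_t^+$&$2q$&$2\theta$
\end{tabular}
\end{center}
In every state, $a_t$ has weight $2\theta$ and $o$ has weight $3/4$. The population $F_\omega$ is obtained by dividing all weights by their sum $Z=1+\sum_tq_t$.

The target distribution $\nu_\omega$ gives mass $\eta\theta$ to each rare type that is present, and gives the remaining mass to $o$. In each state, both the $e_t$ and the $e'_t$ coordinate of $\E_{\nu_\omega}v$ equal $\eta\theta$. So $\E_{\nu_\omega}v=\bar v$, and a representative with law $\nu_\omega$ has expected competence exactly $\frac12+\epsilon$ on every issue.

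\begin{lem}[An informed process meets the target]\label{lem:informed}
Every $F_\omega$ belongs to $\cF(d,K_*,\epsilon)$.
\end{lem}
\begin{proof}
A process that knows $F_\omega$ may use types. If two types share a competence vector, it samples the type from its conditional law.

Take two disjoint sets of $k$ members. Each set nominates its first member of a rare type, or its first member if it has none. Let $G$ be the law of a nominee's type. Since $Z\le1+\eta/(4k)$, the probability that a set has no rare member is $\chi=Z^{-k}\ge1-\eta/4\ge3/4$. We have
\[
G(a_t)=2\theta\chi,\qquad G(o)=\tfrac34\chi,\qquad
G(\text{rare type of class }t)=q_t\sum_{j=1}^kZ^{-j}\in[\chi kq_t,\,kq_t].
\]
The ratio $w=\nu_\omega/G$ lies in $[\frac12,\frac43]$. For the common and rare types this is immediate, using $\eta\theta=kq$. For $o$ we have $\frac58\le\nu_\omega(o)\le\frac{7-\eta}8$, so $\frac56\le w(o)\le\frac{2(7-\eta)}{3(4-\eta)}\le\frac43$.

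If the nominees have types $\tau_1,\tau_2$, select the first with probability $\frac12(1+w(\tau_1)-w(\tau_2))$, which lies in $[0,1]$. Otherwise select the second. Since $\E_Gw=1$, type $\tau$ is selected with probability $2G(\tau)\cdot\frac12w(\tau)=\nu_\omega(\tau)$.
\end{proof}

Call a group \emph{small} if its size is at most $1/(10q)$, and \emph{large} otherwise. Since $k\ge K_*/3$, Lemma~\ref{lem:param} gives an absolute constant $c_1>0$ with
\begin{equation}\label{eq:small}
\frac1{10q}=\frac{4k\sqrt{mr}}{5B\epsilon}\ge c_1\kappa.
\end{equation}

\begin{lem}[Small groups overreact]\label{lem:three}
Fix a class $t$, the states of all other classes, and a process for a small group. Let $P_j$ be the probability that the process selects a voter of type $a_t$ when $\omega_t=j$. Then
\[
P_2\ge0.9\,(2P_1-P_0).
\]
\end{lem}
\begin{proof}
Let $K$ be the group size and $Z_j$ the total weight in state $j$. Then $P_j$ is $Z_j^{-K}$ times a sum over sequences of $K$ types. Each term is the product of the $K$ weights and the probability of selecting type $a_t$ from that sequence. This last probability does not depend on the state.

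Write $P_j=U_j+W_j$, where $U_j$ comes from the sequences with no rare voter of class $t$. Since $Z_0=Z_1$, we have $U_1=U_0\le P_0$. Since $Z_2=Z_1+q$ and $Z_1\ge1$, we have $(Z_1/Z_2)^K\ge1-qK\ge0.9$. On passing from state $1$ to state $2$, the product of weights stays the same in each term of $U_1$, and at least doubles in each term of $W_1$. Therefore
\[
P_2\ge0.9\,(U_1+2W_1)=0.9\,(2P_1-U_1)\ge0.9\,(2P_1-P_0).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Run $\cD$ on $F_\omega$. Let $\alpha_t(\omega)$ be the expected fraction of all representatives who have type $a_t$. Let $y_t(\omega)$ be the part of this fraction that comes from large groups. By \eqref{eq:small} and the hypothesis, $\sum_ty_t(\omega)\le1/400$.

Say that class $t$ is \emph{off target} at $\omega$ if $|\alpha_t(\omega)-\nu_\omega(a_t)|\ge\theta/8$, and \emph{assisted} if $y_t(\omega)\ge\theta/8$. At any $\omega$, at most $64m/400\le m/6$ classes are assisted.

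Fix $t$ and the other states, and let a superscript denote $\omega_t$. Summing Lemma~\ref{lem:three} over the small groups and dividing by $L$ gives
\[
\alpha_t^{(2)}\ge0.9\,\bigl(2\alpha_t^{(1)}-2y_t^{(1)}-\alpha_t^{(0)}\bigr).
\]
Suppose that class $t$ were neither off target nor assisted in any of the three states. Then the left side would be below $17\theta/8$, and the right side would exceed $0.9\,(30-2-9)\theta/8=17.1\theta/8$. This is impossible.

So for a uniformly random $\omega$, each class is off target or assisted with probability at least $1/3$. Fix an $\omega$ at which at least $m/3$ classes are off target or assisted. At least $m/6$ of them are off target.

Let $z$ be the expected average of $v(\tau)-\bar v$ over the representatives. Write $z_t,z'_t$ for its $e_t,e'_t$ coordinates, and $\beta_t$ for the expected fraction of representatives who have the rare type of class $t$. Then
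\[
z'_t=\beta_t-\eta\theta,\qquad z_t=\eta\alpha_t-\mathbf 1[\omega_t\ne0]\,\beta_t-\eta\theta.
\]
Thus $\eta(\alpha_t-\nu_\omega(a_t))$ equals $z_t$ if $\omega_t=0$, and equals $z_t+z'_t$ otherwise. Every off-target class therefore gives a coordinate of $z$ with absolute value at least $\eta\theta/16$. By \eqref{eq:detect}, some issue $i$ has
\[
\langle A_i,z\rangle\ge\frac{\eta\theta}{16}\cdot\frac{\sqrt{mr}}5=\frac\eta{640}\sqrt{\frac rm}=16\epsilon.
\]
By \eqref{eq:comp}, $\bar\mu_i(\cD,F_\omega)=\frac12+\epsilon-\frac18\langle A_i,z\rangle\le\frac12-\epsilon$. Lemma~\ref{lem:informed} and \eqref{eq:bad} finish the proof.
\end{proof}

\subsection{Optimal Number of Representatives}
As in the multi-issue part of \cite{MX}, we take the cost of voting to be fixed, so only the error probability matters. Let $\err^*(n)$ be the infimum of $\err(\cD)$ over all representative democracies for $n$ voters.

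\begin{thm}[Optimal number of representatives]\label{thm:optimal}
Let $d\ge3$, $K_*\ge2$ and $0<\epsilon\le\epsilon_0$. Let $n$ be sufficiently large in terms of $d,K_*,\epsilon$. Then
\[
\err^*(n)=\exp\bigl(-\Theta(\epsilon^2n/\kappa)\bigr),
\]
and every $\cD$ with $\err(\cD)\le2\err^*(n)$ has $L=\Theta(n/\kappa)$ representatives. The implied constants are absolute. {\sc Maximin}, with all groups but one of equal size, attains this order of the exponent.
\end{thm}
\begin{proof}
Use {\sc maximin} with $\lfloor n/K\rfloor$ groups of size $K=\lceil C_1\kappa\rceil$, adding leftover voters to the last group. By Theorem~\ref{thm:upper} and \eqref{eq:good}, the error is at most $d\exp(-\epsilon^2\lfloor n/K\rfloor/2)$. So there is an absolute $c_2>0$ such that, for large $n$,
\begin{equation}\label{eq:errupper}
2\err^*(n)\le\exp(-c_2\epsilon^2n/\kappa).
\end{equation}

Next, $\cF(d,K_*,\epsilon)$ contains the population in which every competence equals $\frac12+\epsilon$. Consider the event that at most half of the $L$ votes on issue $1$ are correct. It has probability at least $\frac12$ for fair coins. The likelihood ratio of fair coins to the actual votes has second moment $(1-4\epsilon^2)^{-L}$. By the Cauchy--Schwarz inequality, every $\cD$ satisfies
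\begin{equation}\label{eq:errlower}
\err(\cD)\ge\tfrac14(1-4\epsilon^2)^L\ge\tfrac14e^{-8\epsilon^2L}.
\end{equation}
In particular $\err^*(n)>0$.

Now let $\err(\cD)\le2\err^*(n)$. Combining \eqref{eq:errupper} and \eqref{eq:errlower} gives $L\ge c_2n/(16\kappa)$ for large $n$.

At most $n/(c_1\kappa)$ groups can have more than $c_1\kappa$ members. So if $L\ge400n/(c_1\kappa)$, then Theorem~\ref{thm:lower} gives $\err(\cD)\ge1-e^{-2\epsilon^2L}$, which contradicts \eqref{eq:errupper} for large $n$. Hence $L<400n/(c_1\kappa)$. Substituting this into \eqref{eq:errlower} gives the lower bound on $\err^*(n)$.
\end{proof}

A designer who knows $F$ can achieve error at most $d\exp(-2\epsilon^2\lfloor n/K_*\rfloor)$, by \eqref{eq:good}. In the range of Theorem~\ref{thm:optimal}, matching that exponent without knowing $F$ takes more voters by a factor of order $\epsilon^{-2}\ln(1+\epsilon\sqrt d)$.

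\section{Summary and Future Work}
A single selection process is consistent for every population that admits a consistent representative democracy. For at least three issues, $K_*\ge2$ and small margins, the group size that a distribution-free design needs has order $K_*\epsilon^{-2}\ln(1+\epsilon\sqrt d)$. Unequal groups and different processes in different groups improve this by at most a constant factor.

Several questions remain. Our general lower bound does not cover two issues or margins above $\epsilon_0$, and we have not optimized its constants. For independent issues we determined the dependence on $d$ only at $K_*=2$ and $\epsilon=0.1$. Is the dependence on $\epsilon$ and $K_*$ better there than in general? Finally, {\sc maximin} observes competence vectors exactly. Noisy observations can be simulated by a randomized process, so the lower bounds still apply to them. It would be interesting to know how much larger the groups must then be.

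\end{document}
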